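# An Inverse-Square Law for Finite-Memory Teams with Delayed Information Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of its history an observable team must retain when observations and actions are shared with a delay of $n$ steps. For a single controller, and for $n=1$, a window logarithmic in the horizon $H$ is known to be near-optimal. We prove that a different law holds for every fixed $n\ge2$. In the worst case, the best policy with window $L$ loses $\Theta(\min\{1,\kappa/L^2\})$ per stage, where $\kappa\le H$ is the span of the optimal value function. Without a mixing assumption, a window of order $\sqrt H$ is therefore necessary and sufficient for a small constant loss per stage. For $n=2$ the bounds also match in the number of observations. We further show that every $B$-bit statistic of the shared data, if fixed before the rewards, can be made to lose $\Omega(1/B^2)$ per stage. Windows attain this rate on problems of bounded span. This gives a quantitative answer to Witsenhausen's separation question for delayed sharing.

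## I. Introduction

In a team with delayed sharing, each member sees its own observation immediately and learns the observations and actions of the others $n$ steps later. The shared record grows with time, so a practical design must compress it. Witsenhausen [1] asserted that one belief, computed without reference to the strategies, can replace the record. Varaiya and Walrand [2] confirmed this for $n=1$ and refuted it for $n=2$.

Nayyar, Mahajan and Teneketzis [3] found information states for every $n$, but these depend on earlier decision rules. The search for a separation of estimation from control has continued in [4], [5]. The counterexample of [2] concerns exact optimality. It leaves open what a separated design must lose, and how much memory makes that loss small.

For a single controller, the standard separated design is a sliding window, which is near-optimal under filter stability [6]. Under $\gamma$-observability, a length of order $\gamma^{-4}\log(|\mathcal S|H/\epsilon)$ suffices [7], and the number of states can be replaced by the transition rank [8].

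Liu and Zhang [9] obtained logarithmic windows for several information structures with strategy-independent common beliefs, including one-step delay. Mrani-Zentar and Yüksel [10] treat one-step delayed and periodic sharing. Kao and Subramanian [11] bound the loss of a compression in terms of its approximation errors. None of these works determines the window needed by a general controlled team with $n\ge2$.

Our starting point is the recent paper of Ren, Parisini and Malikopoulos [12]. It proposes decentralized learning for low-rank observable teams with arbitrary delay, using the logarithmic window of the single-controller theory. Such a window predicts the next observation well. A team member, however, must also know which decision rules its partners have been applying to data that are not yet shared. Those rules can depend on the remote past even after the filter has forgotten it.

In this paper, we quantify this second kind of memory. Our contributions are the following.

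- **Sufficiency (Theorem 1).** Every observable team has an $L$-memory policy with per-stage loss $O(\kappa/L^2)$, up to an exponentially small filtering error. Restarting every $L$ steps would give only $O(\kappa/L)$. The extra factor arises because decision rules reveal themselves through the shared actions.
- **Necessity (Theorem 2).** The rate is tight for every $n\ge2$, even with two members whose sensors are conditionally independent and individually observable. Any window of length $o(\sqrt H)$ can lose a constant fraction of the optimal return. The required window also grows exponentially with the delay.
- **The price of separation (Theorem 3).** An inverse-square lower bound holds for every finite statistic chosen without knowledge of the rewards. The statistic may read the whole shared record and may be tailored to the dynamics.

Section II states the problem, and Section III constructs the policy. Section IV gives the main results. Section V describes the hard teams, and Section VI concludes. The lower bounds are proved in the Appendix.

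## II. Preliminaries

### A. Notation

We write $\Delta(\mathcal X)$ for the distributions on $\mathcal X$ and $\|\cdot\|_{\rm TV}$ for half the $\ell_1$ norm. Entropy and mutual information are $\mathrm{Ent}(\cdot)$ and $I(\cdot\,;\cdot)$. Addition modulo two is $\oplus$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### B. Problem Formulation

A team has $N$ members, a finite state space $\mathcal S$, and finite observation and action spaces $\mathcal O=\prod_i\mathcal O^i$ and $\mathcal A=\prod_i\mathcal A^i$. Initially $s_1\sim d_0$. At stage $h\le H$, the joint observation is $o_h\sim O(\cdot\mid s_h)$. The team plays $a_h$, earns $r_h(s_h,a_h)\in[0,1]$, and moves to $s_{h+1}\sim P(\cdot\mid s_h,a_h)$. Let $d\le|\mathcal S|$ be the rank of the transition matrix.

Fix a delay $n\ge2$. The common information and member $i$'s private information are
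$$c_h=(o_{1:h-n},a_{1:h-n}),\qquad p_h^i=(o^i_{h-n+1:h},a^i_{h-n+1:h-1}).$$
A policy sets $a_h^i=\pi_h^i(c_h,p_h^i)$. Its expected total reward is $V^\pi$, and $V^\star=\max_\pi V^\pi$. Its per-stage loss is
$$\mathrm{Gap}(\pi)=(V^\star-V^\pi)/H .$$
Thus the benchmark is the best team policy with the same delay.

**Definition 1.** A policy is *$L$-memory* if each $\pi_h^i$ reads only data from stages $h-L+1,\dots,h$. A *$B$-bit statistic* is a sequence of maps $\varphi_h(c_h)$, each taking at most $2^B$ values. A *$\varphi$-policy* has the form $a_h^i=\pi_h^i(\varphi_h(c_h),p_h^i)$.

A randomized policy in either class is a mixture of deterministic policies in that class. Our lower bounds therefore also hold with private or shared randomness.

**Assumption 1.** For all $b,b'\in\Delta(\mathcal S)$, we have $\|Ob-Ob'\|_1\ge\gamma\|b-b'\|_1$.

**Assumption 2.** The members' observations are independent given the state, and each individual kernel $O^i$ satisfies the inequality of Assumption 1.

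Assumption 2 is the observation model of [12], and it implies Assumption 1. The upper bound needs only Assumption 1. The hard teams satisfy Assumption 2.

### C. Commitments and the Span

We use the second structural result of [3], with stages grouped into epochs. We derive the form that we need.

Put $k=n-1$. *Epoch* $j$ consists of stages $(j-1)k+1,\dots,jk$. Let $z_j$ be its joint observations and actions, and $R_j$ its total reward. We append zero-reward stages whenever a final epoch or group of epochs is incomplete.

A *commitment* $g$ specifies each member's actions during one epoch as functions of its own observations so far in that epoch. Let $\mathcal G$ be the set of commitments, and put
$$D=\ln|\mathcal G|=\sum_{i=1}^N\ln|\mathcal A^i|\sum_{l=1}^{n-1}|\mathcal O^i|^l. \tag{1}$$
We call $g$ *consistent* with $z_j$ if applying it to the observations in $z_j$ produces the actions in $z_j$.

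At the $l$-th stage of epoch $j+1$, the common information consists of $z_{1:j-1}$ and the first $l-1$ stages of epoch $j$. All private information lies in epochs $j$ and $j+1$. Once $z_{1:j-1}$ is fixed, the decision rules for epoch $j+1$ therefore read only data from these two epochs. We call such a collection of rules a *plan*, denoted $\rho_j$.

Fixing $z_j$ as well, and substituting for each member's own earlier actions, reduces the plan to a commitment $g_{j+1}=\Gamma(\rho_j,z_j)$. A policy thus amounts to a choice of $g_1$ and of plans $\rho_j(z_{1:j-1})$, and every such choice is admissible.

Let $\beta_j$ be the law of the first state of epoch $j$ given $z_{1:j-1}$. Actions are functions of recorded data, so Bayes' rule gives a policy-independent update $\beta_{j+1}=U(\beta_j,z_j)$. The conditional law of $(z_j,R_j)$ depends only on $(\beta_j,g_j)$. This pair is therefore the state of a Markov decision process, with
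$$Q_j(\beta,g,\rho)=\mathbb E_{\beta,g}\big[R_j+V_{j+1}\big(U(\beta,z_j),\Gamma(\rho,z_j)\big)\big],\qquad V_j=\max_\rho Q_j. \tag{2}$$
The terminal value is zero, and $V^\star=\max_gV_1(d_0,g)$.

**Definition 2.** The *span* of the team is $\kappa=\max_j(\sup V_j-\inf V_j)$, where the extrema range over $\Delta(\mathcal S)\times\mathcal G$.

The span measures the lasting damage that one disruption can cause. It always satisfies $\kappa\le H$.

## III. Algorithm Design

An optimal plan depends on the current commitment, which depends on the previous plan, and so on back to stage one. We cut this chain periodically by replacing the commitment with a guess made from recent shared data.

Given $L\ge4n$, set
$$\ell=\lfloor L/2\rfloor,\qquad m=\lfloor L/(4k)\rfloor .$$
For $v\ge0$, *group* $v$ consists of epochs $vm+1,\dots,(v+1)m$. For $j>vm$, let $Z_j^v$ be the data from stage $\max\{1,vmk+1-\ell\}$ through the end of epoch $j-1$.

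*Step 1: Truncated filtering.* Estimate $\beta_j$ by $\hat\beta_j$, obtained by filtering the preceding $\ell$ stages from a fixed prior $\bar\beta$. If at most $\ell$ stages have elapsed, use $\beta_j$ itself.

*Step 2: Forgetting the commitment.* Each group $v\ge1$ has one predetermined epoch $j_v$ at which the members use a guess $\mathsf g_v(Z^v_{j_v})$ in place of $g_{j_v}$.

*Step 3: Decentralized execution.* Every member computes the same greedy plan from shared data and applies its own part to its private information.

> **Algorithm 1: Finite-memory team policy**
>
> 1. In epoch 1, play $g_1\in\arg\max_gV_1(d_0,g)$.
> 2. For $j=1,2,\dots$:
>    - If $j=j_v$ for some $v\ge1$, set $\hat g_j=\mathsf g_v(Z_j^v)$. Otherwise set $\hat g_j=g_j$.
>    - Choose $\rho_j\in\arg\max_\rho Q_j(\hat\beta_j,\hat g_j,\rho)$, with fixed tie-breaking.
>    - Execute $\rho_j$ in epoch $j+1$, so that $g_{j+1}=\Gamma(\rho_j,z_j)$.

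The prior is given by Lemma 2. The epochs $j_v$ and maps $\mathsf g_v$ are selected offline in the proof of Theorem 1.

## IV. Performance Analysis

### A. Technical Lemmas

We use the following result from the literature.

**Lemma 1** ([7]; see [13, Theorem 2.1]). *Consider a $\gamma$-observable POMDP, possibly with time-varying kernels, under any history-dependent policy. Suppose that its belief at some stage is pointwise at most $K\bar\beta$ for a distribution $\bar\beta$. Let $0<\eta\le1/2$. After $\ell\ge C\gamma^{-4}\log(K/\eta)$ further action–observation pairs, the true belief and the filter started from $\bar\beta$ have expected $\ell_1$ distance at most $\eta$.*

The next consequence is essentially in [8]. We derive it using a barycentric spanner [14].

**Lemma 2.** *Under Assumption 1, there is a prior $\bar\beta$ such that $\ell\ge C\gamma^{-4}\log(d/\eta)$ implies $\mathbb E\|\beta_j-\hat\beta_j\|_{\rm TV}\le\eta$ for every policy and every $j$.*

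*Proof.* Among the vectors $P(\cdot\mid s,a)$, choose a basis of their span with maximal volume. By Cramer's rule, each of these vectors has coefficients in $[-1,1]$ in this basis. Let $\bar\beta$ be the average of the basis. Every predicted state law after stage one is then at most $d\bar\beta$.

Condition on the data preceding the window. Apply Lemma 1, taking the first transition to be the identity so that the first observation of the window is included. The final prediction step cannot increase total variation. ∎

### B. Main Results

We first show that a wrong commitment costs something only when it prescribes a wrong action. Let $\delta_\beta(g,g')$ be the probability that $g'$ is inconsistent with an epoch generated by $(\beta,g)$.

**Lemma 3.** *For all $j,\beta,\beta',g,g',\rho$,*
$$|Q_j(\beta,g,\rho)-Q_j(\beta',g',\rho)|\le(\kappa+k)\,\delta_\beta(g,g')+H\|\beta-\beta'\|_{\rm TV}.$$

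*Proof.* Run $g$ and $g'$ from $\beta$ with the same initial state and noise. With probability $1-\delta_\beta(g,g')$ the runs coincide, and so do the integrands in (2). Otherwise the integrands differ by at most $k+\kappa$. This gives the first term.

The function $Q_j(\cdot,g',\rho)$ is a maximum, over continuation policies, of linear functions with coefficients in $[0,H]$. This gives the second term. ∎

Next, a commitment cannot keep surprising an observer of the shared actions. The chain-rule argument below is familiar from sequence prediction, and Sharan et al. [15] use it to analyze short-memory predictors.

**Lemma 4.** *Let $J$ be a random element of $\mathcal G$, and let $Z_{j+1}=(Z_j,z_j)$ for $m$ consecutive indices $j$. Suppose that there are maps $G_j$ such that $G_j(J,Z_j)$ is almost surely consistent with $z_j$. Then, for one of these indices, some function of $Z_j$ alone is inconsistent with $z_j$ with probability at most $D/m$.*

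*Proof.* Work in nats. The chain rule gives $\sum_jI(J;z_j\mid Z_j)\le D$. Choose $j$ whose term is at most $D/m$.

Let $\lambda$ and $\lambda'$ be the laws of $J$ given $Z_j$ and $Z_{j+1}$. Let $E$ be the set of $g\in\mathcal G$ for which $G_j(g,Z_j)$ is consistent with $z_j$. Since $\lambda'(E)=1$,
$$\mathrm{KL}(\lambda'\|\lambda)\ge-\ln\lambda(E)\ge1-\lambda(E).$$
Taking expectations gives
$$\frac Dm\ge\mathbb E\sum_g\lambda(g)\,\mathbb P(g\notin E\mid Z_j)\ge\mathbb E\min_g\mathbb P(g\notin E\mid Z_j).$$
Use $G_j(g,Z_j)$ with the minimizing $g$. ∎

**Theorem 1 (sufficient memory).** *Let Assumption 1 hold, let $\epsilon\in(0,1)$, and let $L\ge\max\{4n,\,C\gamma^{-4}\log(2dH/\epsilon)\}$. There is a deterministic $L$-memory policy with*
$$\mathrm{Gap}(\pi)\le\frac{128\,n(\kappa+n)D}{L^2}+\epsilon. \tag{3}$$

*Proof.* *Choice of the guesses.* Suppose that the choices for groups before $v$ have been made. Consider Algorithm 1 with no further guesses, and put $J=g_{vm+1}$. By induction, each $g_j$ in group $v$ is a function of $(J,Z_j^v)$. It is also consistent with $z_j$. Lemma 4 supplies $j_v$ and $\mathsf g_v$.

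Inserting this guess, or any later one, changes only plans executed after epoch $j_v$. The law of $z_{1:j_v}$ is unchanged. Hence, under the final policy,
$$\mathbb E\,\delta_{\beta_{j_v}}(g_{j_v},\hat g_{j_v})\le D/m. \tag{4}$$

*Memory.* Put $j_0=1$. By induction on $j$, both $\hat g_j$ and $\rho_j$ are functions of $Z_j^v$ for $j_v\le j<j_{v+1}$. For the last group, this holds until the horizon. These data are common information when $\rho_j$ is executed, which happens by epoch $(v+2)m$. The policy therefore reads at most the last $2mk+\ell\le L$ stages.

*Loss.* Telescoping (2) gives
$$V^\star-V^\pi=\sum_j\mathbb E\big[V_j(\beta_j,g_j)-Q_j(\beta_j,g_j,\rho_j)\big].$$
The plan $\rho_j$ is greedy for $(\hat\beta_j,\hat g_j)$. By two applications of Lemma 3, the $j$-th bracket is at most
$$2(\kappa+k)\,\delta_{\beta_j}(g_j,\hat g_j)+2H\|\beta_j-\hat\beta_j\|_{\rm TV}.$$
There are at most $H/(km)$ guesses, and at most $H$ epochs contribute to the sum. Use (4), and Lemma 2 with $\eta=\epsilon/(2H)$, to obtain
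$$\mathrm{Gap}(\pi)\le\frac{2(\kappa+k)D}{km^2}+\epsilon .$$
Finally, $m\ge L/(8k)$. ∎

Thus a guess is made once in about $L$ stages, and it is contradicted with probability $O(nD/L)$. The next theorem shows that the resulting exponent is optimal.

**Theorem 2 (necessary memory).** *Let $n,q\ge2$ and $\tau\ge1$ be integers, with $q^{n-1}\le L\le H/10$ and $\tau\le H/10$. There is a time-invariant team with two members, binary actions, and $O(q+(n-2)q^2)$ states and observations per member, such that:*

1. *Assumption 2 holds with $\gamma=1/(10n)$, the span is at most $\tau+n$, and $V^\star=H$.*
2. *Every $L$-memory policy satisfies*
$$\mathrm{Gap}(\pi)\ge c\min\Big\{1,\frac{\tau\,q^{n-1}}{n^4L^2}\Big\}. \tag{5}$$

*Proof.* See Section V and Appendix B. ∎

**Corollary 1 (the inverse-square law).** *Let $3\le\bar\kappa\le H$. Consider teams with two members, binary actions, at most $n_o$ observations per member, and span at most $\bar\kappa$, that satisfy Assumption 2 with $\gamma=1/(10n)$. Let $\mathcal E(L)$ be the worst-case gap of the best $L$-memory policy.*

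1. *Fix $n\ge2$ and $n_o\ge Cn$. For $C'\log H\le L\le H/10$,*
$$\mathcal E(L)=\Theta\big(\min\{1,\bar\kappa/L^2\}\big),$$
*where $C'$ and the implied constants depend only on $n$ and $n_o$.*
2. *For $n=2$, $n_o\ge C$ and $\max\{n_o,C\log H\}\le L\le H/10$, with absolute constants,*
$$\mathcal E(L)=\Theta\big(\min\{1,\bar\kappa\,n_o/L^2\}\big).$$

*Proof.* Observability gives $d\le|\mathcal S|\le n_o$. Apply Theorem 1 with $\epsilon=L^{-2}$, noting that $D\le2n_o\ln2$ when $n=2$. Apply Theorem 2 with $\tau=\lfloor\min\{\bar\kappa-2,H/10\}\rfloor$. Take $q=2$ in the first case and $q$ proportional to $n_o$ in the second. ∎

**Remark 1.** Take $\bar\kappa=H$ and fixed alphabets. A small constant gap then requires a window of order $\sqrt H$, and such a window suffices. A total loss below one requires a window of order $H$. With $q=2$, the factor $2^{n-1}$ in (5) shows that exponential dependence on the delay is unavoidable even with $O(n)$ states.

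**Remark 2.** In [12], rewards are functions of observations. Theorem 2 covers this case after multiplying (5) by $\gamma$, as explained in Section V. Hence a logarithmic window can lose $\Omega(H)$ in that setting, even when the model is known and $n$, $d$ and $\gamma$ are constant. The guarantee in [12, Theorem 2] has a residual term that grows with $|\mathcal A|^L$. Our result shows that any such guarantee for policies with logarithmic memory needs a worst-case residual of order $H$.

One might hope that a better summary than a window avoids this loss. In a separated design, the summary is built from the dynamics and sensors, and the controller is chosen afterwards for the rewards. No such summary improves the exponent.

**Theorem 3 (the price of separation).** *Let $n,q\ge2$, $B\ge q^{n-1}$ and $H\ge22nB$. There are time-invariant dynamics and sensors, with the sizes and observability stated in Theorem 2, for which the following holds. For every $B$-bit statistic $\varphi$, there is a reward sequence with span at most $n$ such that every $\varphi$-policy satisfies*
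$$\mathrm{Gap}(\pi)\ge\frac{c\,q^{n-1}}{n^4B^2}. \tag{6}$$

*Proof.* See Section V and Appendix C. ∎

**Remark 3.** A window is a statistic with at most $L\log_2(|\mathcal O||\mathcal A|)$ bits. For fixed delay, alphabets, observability and span, Theorems 1 and 3 therefore give a worst-case price of $\Theta(B^{-2})$ whenever $C'\log H\le B\le H/(22n)$.

Strategy-dependent memory is exponentially more economical. If Step 2 is omitted, the proof of Theorem 1 gives gap $\epsilon$ with a window of length $O(\log(H/\epsilon))$ and a recursively updated commitment. This last observation is a direct combination of [3] and [7].

## V. A Family of Hard Teams

The members must maintain a common table that changes with public random bits. The environment occasionally compares their entries, at the same stage or at consecutive stages. Comparisons are frequent enough to punish forgetting, but too rare to let the table be recovered from recent actions. The use of overlapping parity checks follows the odd-cycle game [16].

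There are two members with actions in $\{0,1\}$. Put
$$k=n-1,\qquad M=q^k,\qquad \theta=\frac1{10n},$$
and note that $M\ge n$. Fix $\mu\in(0,\theta]$ and $\sigma\in\{0,1\}^H$.

**Symbols.** A symbol consists of a digit in $\{0,\dots,q-1\}$ and a *call bit*. A *fresh* symbol has law $\nu$: a uniform digit and an independent Bernoulli$(\mu)$ call bit. At stage $t$, members 1 and 2 are assigned symbols $x_t$ and $y_t$. A member is *called* if its call bit is one. The $x_t$ are independent and fresh. There are also independent fair bits $w_t$. We read $k$ consecutive digits, least significant first, as an element of $\mathbb Z_M$.

**Tests.** Independently at each stage, a direct test starts with probability $\theta$, a lagged test starts with probability $\theta$, or neither starts. A start cancels any running test. Outside tests, $y_t$ is fresh.

- A *direct test* occupies stages $t-k+1,\dots,t$. The two symbols agree at each of these stages. The test requires $a_t^1=a_t^2$.
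- A *lagged test* occupies stages $t-k,\dots,t$. The symbol $y_{t-k}$ is fresh. If $x_{t-k:t-1}$ spell $u$, then $y_{t-k+1:t}$ spell $u+1$ and have the same call bits. These digits are generated causally with one carry bit. If member 2 is called at $t$, the test requires
$$a_t^2=a_{t-1}^1\oplus\sigma_tw_t\mathbf 1\{u+1=0\}.$$

A *failure* occurs, written $e_t=1$, if an uncalled member plays 1 or a test ending at $t$ violates its requirement.

**State and sensors.** The state records the type and age of the running test, both call bits, the carry, $w_t$, and $a^1_{t-1}$. It also records the current digits used by the test. There are two such digits at the $n-2$ interior stages of a lagged test, and at most one otherwise. Any other digit is drawn by the member's own sensor. Thus $|\mathcal S|=O(q+(n-2)q^2)$.

Independently with probability $\theta$, each member observes the full state. We call this a *leak*. Otherwise it observes its symbol and $w_t$. The two kinds of output are distinguishable, so the leak outputs alone give Assumption 2 with $\gamma=\theta$.

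**Rewards.** We use two versions.

- For Theorem 2, set $\sigma_t=1$ for all $t$ and add a flag, initially *up*, to the state. A failure puts the flag down at the next stage. Without a failure, an up flag stays up and a down flag recovers with probability $1/\tau$. The reward is one when the flag is up and zero otherwise.
- For Theorem 3, there is no flag and $r_t=1-e_t$. Only the rewards depend on $\sigma$.

In the first version, paying only when member 1 sees a leak with the flag up multiplies every value by $\theta$. This gives the observation-based reward of Remark 2.

**An optimal policy.** A *table* is a map $F:\mathbb Z_M\to\{0,1\}$. Define
$$(\mathcal T_tF)(u+1)=F(u)\oplus\sigma_tw_t\mathbf 1\{u+1=0\}.$$
Both members start with the zero table and apply $\mathcal T_t$ at each stage. When called, a member plays the entry indexed by its last $k$ digits, reading missing digits as zero. Otherwise it plays zero. Digits used by a test are never missing. This policy never fails, so $V^\star=H$.

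Now start from any belief and commitment at stage $h$. The members can initialize the table at $h$ and follow the same rule from stage $h+k$. No failure occurs from stage $h+n$ onward. Hence $\kappa\le n+\tau$ in the first version and $\kappa\le n$ in the second.

## VI. Concluding Remarks

Observability lets a team forget the remote state at an exponential rate. For delays of two or more, forgetting its own decision rules has a worst-case cost that is inverse-square in the memory. This rate is tight for windows and, at bounded span, for all finite statistics chosen before the rewards. A design that needs logarithmic memory on all such problems must retain information tailored to its objective, such as the current commitment.

Theorem 1 assumes a known model and makes no claim of computational efficiency. Theorem 3 uses time-varying rewards and does not cover information states that depend on the other members' strategies. Two questions remain open: the exact dependence on the observation alphabet when $n>2$, and whether $D$ can be replaced by a quantity that depends on the rank but not on that alphabet.

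## VII. Appendix

### A. Every Policy Must Transport Its Table

Fix $\sigma$ and a deterministic policy for a team of Section V. The *primitive variables* are the bits $w_t$, the fresh symbols, and the coins for tests, leaks and recovery.

The *query* $u\in\mathbb Z_M$ at stage $t$ is the following sequence of observations for stages $t-k+1,\dots,t$. It has no leaks, digits spelling $u$, call bits $(0,\dots,0,1)$, and the actual bits $w$.

For $t\ge n$, let $F_t(u)$ be member 1's action at $t$ if it receives this query. We keep the history through $t-k$ and recompute its later actions using the policy. This is well defined because $c_t$ ends at stage $t-k-1$.

Let $\mathrm{dist}$ be normalized Hamming distance, and put $\Delta_t=\mathrm{dist}(F_t,\mathcal T_tF_{t-1})$. Let $\mathcal H_t$ be generated by all of $w$ and by the other primitive variables through stage $t-n$.

**Lemma 5.** *For $t>n$,*
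$$\mathbb P(e_t=1\mid\mathcal H_t)\ge\frac{\theta^2\mu}{6}\,\mathbb E[\Delta_t\mid\mathcal H_t].$$

*Proof.* Condition on $\mathcal H_t$ throughout. This fixes $\tilde F=\mathcal T_tF_{t-1}$. It also fixes, for every observation $\xi$, the table $F^i_\xi$ of member $i$'s answers to the queries at $t$ after observing $\xi$ at stage $t-k$. If $\xi^1,\xi^2$ are the actual observations at that stage, then $F_t=F^1_{\xi^1}$. Put
$$\eta=\frac{2\,\mathbb P(e_t=1\mid\mathcal H_t)}{\theta\mu}.$$

Consider the event that a direct test runs from $t-k+1$ to $t$, with no leaks and with the call pattern of a query. Its probability is
$$\theta(1-2\theta)^{k-1}\mu(1-\mu)^{k-1}(1-\theta)^{2k}\ge\theta\mu(1-5n\theta)=\theta\mu/2.$$
This event and its uniform query are independent of stage $t-k$. Therefore
$$\mathbb E\,\mathrm{dist}(F^1_{\xi^1},F^2_{\xi^2})\le\eta. \tag{7}$$

Similarly, a lagged test runs from $t-k$ to $t$, with no leaks and with the call pattern of a query, with probability
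$$\theta(1-2\theta)^k\mu(1-\mu)^{k-1}(1-\theta)^{2n}\ge\theta\mu/2.$$
Identify a symbol with the corresponding observation without a leak. On this event, $a^1_{t-1}=F_{t-1}(u)$ and $a_t^2=F_y^2(u+1)$, where $u$ is uniform and $y\sim\nu$ is independent of $u$. Therefore
$$\mathbb E_{y\sim\nu}\,\mathrm{dist}(F^2_y,\tilde F)\le\eta. \tag{8}$$

Now let $(x,y)$ be the actual symbols at stage $t-k$. The leak coins at that stage are independent of the state, the symbols and each other. Since $(1-\theta)^2\ge1/2$, inequality (7) gives
$$\mathbb E\,\mathrm{dist}(F^1_{\xi^1},F^2_y)\le2\eta,\qquad \mathbb E\,\mathrm{dist}(F^1_x,F^2_y)\le2\eta. \tag{9}$$
With probability $\theta$, a lagged test starts at $t-k$, and then $(x,y)\sim\nu\otimes\nu$. Combining the second inequality of (9) with (8) yields
$$\mathbb E_{x\sim\nu}\,\mathrm{dist}(F^1_x,\tilde F)\le2\eta/\theta+\eta .$$
The actual $x$ has law $\nu$. The triangle inequality along $F^1_{\xi^1},F^2_y,F^1_x,\tilde F$ now gives $\mathbb E\Delta_t\le5\eta+2\eta/\theta\le3\eta/\theta$. ∎

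Both lower bounds use consecutive blocks of $m$ stages, with $m$ chosen below. For the block $b+1,\dots,b+m$, put $t_0=b+n$ and $t_1=b+m$. Define
$$F^\circ=\mathcal T_{t_1}\cdots\mathcal T_{t_0+1}F_{t_0},\qquad \Delta=\mathrm{dist}(F_{t_1},F^\circ).$$
Each $\mathcal T_t$ is an isometry, so
$$\Delta\le\sum_{t_0<t\le t_1}\Delta_t. \tag{10}$$
Unrolling the definition gives
$$F^\circ(u)=F_{t_0}(u-t_1+t_0)\oplus\bigoplus_{\substack{t_0<t\le t_1\\ t_1-t\equiv u\ (\mathrm{mod}\ M)}}\sigma_tw_t. \tag{11}$$

### B. Proof of Theorem 2

Use the first version of the team, with
$$m=L+M+2n\le4L,\qquad \mu=\frac{M}{160nm}.$$
Fix a deterministic $L$-memory policy and a block. Condition on the primitive variables through stage $b$. Let $\mathcal N$ be the event that the block contains no failure, and put $\psi=1-\mathbb P(\mathcal N)$.

*The window loses the table.* Call $w_{t_0+1},\dots,w_{t_0+M}$ the hidden bits, and temporarily fix all other primitive variables. By (11), $F^\circ$ is a uniformly random table. The number $K$ of calls to either member during $(t_0,t_1]$ is fixed.

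The table $F_{t_1}$ depends only on data and bits $w$ from stages after $t_1-L-n=t_0+M$. The hidden bits can affect these data only through actions and the flag. On $\mathcal N$, the flag is determined by its value at the start of the block and the recovery coins. All actions in $(t_0,t_1]$ are zero except for $K$ binary answers.

On $\mathcal N$, the table $F_{t_1}$ therefore belongs to a list of at most $2^K$ tables that does not depend on the hidden bits. Any fixed table $F$ satisfies $\mathbb E\,2^{-M\,\mathrm{dist}(F,F^\circ)}=(3/4)^M$. Summing over the list and averaging over the temporarily fixed variables gives
$$\mathbb E\big[\mathbf 1_{\mathcal N}\,2^{-K-M\Delta}\big]\le(3/4)^M.$$
Since $M\ge2$, Markov's inequality yields
$$\mathbb P(\mathcal N,\ K+M\Delta\le M/5)\le(2^{1/5}\cdot3/4)^M\le3/4.$$
Also $\mathbb EK\le2\mu m\le M/80$, so $\mathbb P(K>M/10)\le1/8$. It follows that
$$\mathbb E[\mathbf 1_{\mathcal N}\Delta]\ge\tfrac1{10}\big(\tfrac18-\psi\big). \tag{12}$$

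*Each block risks a failure.* Let $\mathcal N_t\in\mathcal H_t$ be the event that no failure occurs in $b+1,\dots,t-n$. The product $\mathbf 1_{\mathcal N_t}e_t$ can be nonzero only in the $n$ stages starting with the block's first failure. Lemma 5, (10) and (12) give
$$n\psi\ge\sum_{t_0<t\le t_1}\mathbb E[\mathbf 1_{\mathcal N_t}e_t]\ge\frac{\theta^2\mu}6\,\mathbb E[\mathbf 1_{\mathcal N}\Delta]\ge\frac{\theta^2\mu}{60}\Big(\frac18-\psi\Big).$$
Thus, whatever happened before the block,
$$\psi\ge\alpha:=\frac{\theta^2\mu}{960n}\ge\frac{cM}{n^4m}.$$

*Failures cost reward.* Let $v=\lceil\tau/m\rceil$ and $m'=vm$. Then $\tau\le m'\le\tau+m\le H/2$. The horizon contains at least $H/(4m')$ disjoint intervals of $2v$ blocks. The first half of each contains a failure with probability at least
$$1-(1-\alpha)^v\ge\tfrac12\min\{1,\alpha v\}.$$
After the first such failure, the flag is down for the next $\tau$ stages with probability at least $(1-1/\tau)^{\tau-1}\ge1/e$. These stages lie in the same interval. Hence
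$$\mathrm{Gap}(\pi)\ge\frac1{8e}\min\Big\{\frac\tau{m'},\frac{\tau\alpha}m\Big\}\ge\frac1{16e}\min\Big\{1,\frac{\tau\alpha}m\Big\}.$$
The last step uses $m'\le2\tau$ when $\tau\ge m$, and $m'=m$ otherwise. Substituting for $\alpha$ and using $m\le4L$ proves (5). ∎

### C. Proof of Theorem 3

Use the second version of the team, with
$$v=\lceil20nB/M\rceil,\qquad m=vM+3n\le22nB,\qquad \mu=\frac M{480m}\le\theta .$$
Fix $\varphi$. Draw $\sigma$ uniformly and run a best deterministic $\varphi$-policy for that $\sigma$. The mean gap is
$$f=\frac1H\sum_t\mathbb P(e_t=1).$$
It suffices to prove (6) for $f$. This is immediate if $f\ge\mu^2$, so assume $f<\mu^2$. Information is measured in bits below.

*Actions carry little information.* The members could use their actions to store the table or to disclose $\sigma$ to the statistic. We bound both effects.

Let $\omega$ collect the primitive variables other than $w$. An uncalled member plays 1 only at a failure. Binary entropy is concave and is at most $2\sqrt x$ at $x$. Conditioning on the call bit therefore gives $\mathrm{Ent}(a_t^i\mid\omega)\le\mu+2\sqrt{\mathbb P(e_t=1)}$. By Jensen's inequality,
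$$\sum_{t,i}\mathrm{Ent}(a_t^i\mid\omega)\le2H(\mu+2\sqrt f)\le6\mu H. \tag{13}$$

In a given block, let $W$ and $X$ be the restrictions of $w$ and $\sigma$ to stages $t_0+1,\dots,t_0+vM$. Let $Y$ consist of $\omega$, the remaining bits of $w$, and $a_{1:t_1}$. Put
$$\iota=I(X;Y)+I(W;Y,\sigma).$$

The variables $X$ of different blocks are independent. Summed over blocks, the first terms are thus at most $I(\sigma;\omega,w,a_{1:H})\le\mathrm{Ent}(a_{1:H}\mid\omega)$.

The vector $W$ is independent of the collection formed by $\sigma$, $\omega$, the remaining bits of $w$, and $a_{1:t_0}$. The second term is therefore at most $\mathrm{Ent}(a_{t_0+1:t_1}\mid\omega)$.

There are at least $H/(2m)$ complete blocks. By (13), the average of $\iota$ over them is at most $24\mu m=M/20$.

*A reference law.* Define a law $\mathbb Q$ for $(Y,\sigma,W)$ as follows.

1. Draw $Y$ from its true law.
2. Draw $X$ uniformly and independently.
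3. Draw the rest of $\sigma$ from its true conditional law given $(Y,X)$, chosen arbitrarily where undefined.
4. Draw $W$ uniformly and independently.

The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)=\iota$.

All observations through $t_1$ are functions of $(Y,W)$ that do not involve $\sigma$. So is
$$\Phi=(\varphi_t(c_t))_{t_1-k<t\le t_1},$$
which takes at most $2^{nB}$ values. The private data used by $F_{t_1}$ come from stages after $t_1-2n=t_0+vM$. Hence $F_{t_1}$ is a function of $(Y,\sigma,\Phi)$.

By (11), $F^\circ(u)$ is the modulo-two sum of a function of $(Y,\sigma)$ and the inner product $\langle X_u,W_u\rangle$. Here $X_u$ and $W_u$ are the $v$ coordinates with $t_1-t\equiv u\pmod M$. These formulas also define $\Delta$ under $\mathbb Q$.

*The statistic cannot supply the inner products.* We use the Fourier argument behind the inner-product extractor of Chor and Goldreich [17]. Let $\chi_u=1$ if $F_{t_1}(u)=F^\circ(u)$, and $\chi_u=-1$ otherwise. For $\mathcal U\subseteq\mathbb Z_M$, let $X_{\mathcal U}$ and $W_{\mathcal U}$ collect the corresponding coordinates. Then
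$$\Big|\mathbb E_{\mathbb Q}\prod_{u\in\mathcal U}\chi_u\Big|\le\mathbb E_Y\sum_\phi\mathbb E_X\Big|\mathbb E_W\big[\mathbf 1\{\Phi=\phi\}(-1)^{\langle X_{\mathcal U},W_{\mathcal U}\rangle}\big]\Big|.$$
By Cauchy–Schwarz and Parseval's identity, the term indexed by $\phi$ is at most $\big(2^{-v|\mathcal U|}\,\mathbb Q(\Phi=\phi\mid Y)\big)^{1/2}$. The sum is therefore at most $2^{(nB-v|\mathcal U|)/2}$.

The left side is also at most one, so it does not exceed its own power $2/v$. Consequently,
$$\Big|\mathbb E_{\mathbb Q}\prod_{u\in\mathcal U}\chi_u\Big|\le2^{nB/v-|\mathcal U|}\le2^{M/20-|\mathcal U|}.$$
Expanding $2^{-M\Delta}=\prod_u(3+\chi_u)/4$ gives
$$\mathbb E_{\mathbb Q}\,2^{-M\Delta}\le2^{M/20}(7/8)^M .$$

*Conclusion.* The variational inequality for relative entropy yields
$$M\,\mathbb E_{\mathbb P}\Delta\ge-\log_2\mathbb E_{\mathbb Q}\,2^{-M\Delta}-\iota\ge M\log_2(8/7)-M/20-\iota .$$
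Since $\log_2(8/7)>0.19$, the average of $\mathbb E_{\mathbb P}\Delta$ over blocks is at least $0.09$. Lemma 5 and (10) now give
$$f\ge\frac1{2m}\cdot\frac{\theta^2\mu}{6}\cdot0.09\ge\frac{cM}{n^4B^2}.$$
For some $\sigma$, the best $\varphi$-policy has gap at least $f$. ∎
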